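# A Short Proof of the Self-Consistent Field Theory of Kernel Evolution in Wide Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an elementary proof of the dynamical mean field theory (DMFT) that Bordelon and Pehlevan obtained from a path integral for wide feature-learning networks. We first sample independent neurons from the theory, and then build exactly Gaussian weights around them by overwriting one row or column at a time. No conditional law of a weight matrix is computed, and singular kernels need no separate treatment. For gradient descent, this proves the theory at any depth and for any number of steps, with error $N^{-1/2+\epsilon}$ at width $N$. For gradient flow with an activation whose first two derivatives are bounded, one stability estimate proves it on every interval where the DMFT equations have a solution with bounded response kernels. We construct that solution for short times or weak feature learning, and for all times in linear and one-hidden-layer networks. We do not prove all-time solvability for general deep nonlinear flows.

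## 1 Introduction

Infinite-width limits replace the many parameters of a neural network by a few deterministic objects. In the neural tangent limit these objects do not move during training [4]. In the mean field and $\mu P$ limits they adapt to the data [2, 5]. Bordelon and Pehlevan [1] described this adaptation for deep networks under gradient flow. In their theory, neurons become independent copies of a stochastic process, whose correlation and response kernels are determined self-consistently.

Their saddle point derivation is heuristic. Its discrete-time counterpart follows from the Tensor Programs master theorem [2, 3], which has a long proof. The difficulty is that each initial weight matrix acts on vectors that depend on that same matrix. This paper avoids the difficulty by choosing the vectors first and the matrix afterwards.

The contributions are these.

1. We prove the discrete-time DMFT by a backward sequence of rank-one replacements (Section 3.2). The probabilistic inputs are a moment bound for i.i.d. averages, the norm of a Gaussian matrix, and one-dimensional Gaussian integration by parts.
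2. We show that gradient flow converges to any solution of the continuous-time equations with bounded response kernels (Section 3.3).
3. We give conditions under which such a solution exists, a point taken for granted in [1] (Section 4).

### 1.1 Related Works

Tensor Programs use the Gaussian conditioning method of Bolthausen [6] and Bayati and Montanari [7]. Conditioning produces inverses of empirical Gram matrices. Singular limits then require a rank stability argument [3] or a perturbation of the algorithm [8]. Other recent approaches include a rigorous cavity method [9], and rates for tensor programs under a non-degeneracy condition, applied to training in the tangent regime [10].

The closest argument to ours is the coupling of Reeves [11]. It already applies the matrix to a comparison process in place of the true iterates. It starts from the matrix and orthogonalizes sampled vectors, and its bounds assume globally Lipschitz maps and a positive definite covariance. Neither assumption holds in general here. We orthogonalize before sampling and construct the matrix last. The replacement step uses the same rotation invariance as Lu's Householder Dice [12].

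Describing an infinite weight matrix as a Gaussian isometry plus the adjoint of another is due to Altrock and Dereich [13], who also couple finite networks to independent neurons over finitely many steps. Chaintron, Chizat and Maass [14] use such maps for residual networks and recover response terms by integration by parts. The initial operators of Yang and Littwin [15] are a precursor. We use this description and prove what we need about it.

Reaching continuous time through discretization follows Celentano, Cheng and Montanari [16]. Deep linear flows were treated in [17]. Balancing a truncated Gronwall bound against Gaussian tails is a standard device, used for instance in [18]. We are not aware of an earlier proof for the deep nonlinear flow of [1].

## 2 Problem Setup and Definitions

Fix inputs $x_1,\dots,x_P\in\mathbb R^d$, a depth $L$ and $\gamma_0>0$. Put $K^x_{\mu\alpha}=x_\mu\cdot x_\alpha/d$. The network of [1] is

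$$h^1_\mu=\frac{W^0x_\mu}{\sqrt d},\qquad h^{\ell+1}_\mu=\frac{W^\ell\phi(h^\ell_\mu)}{\sqrt N},\qquad f_\mu=\frac{w\cdot\phi(h^L_\mu)}{\gamma_0N}.$$

The weights start i.i.d. $\mathcal N(0,1)$ and are trained with learning rate $\gamma_0^2N$ on a loss $\mathcal L(f)\ge0$. We assume that $\Delta=-\nabla\mathcal L(f)$ is locally Lipschitz in $f$. Test points are inputs on which $\mathcal L$ does not depend. The activation is $C^2$ and satisfies one of two conditions:

- **(P)** $\ddot\phi$ is polynomially bounded. We assume this for gradient descent.
- **(B)** $\dot\phi$ and $\ddot\phi$ are bounded. We assume this for gradient flow, where some growth restriction is necessary (Section 4.2).

The letter $c$ denotes constants that may change from line to line.

To treat finite and infinite width together, let $H$ be $L^2$ of a probability space, and write $(a\otimes b)v=a\langle b,v\rangle$. A *state* is a list $\theta=(h^1_1,\dots,h^1_P,M^1,\dots,M^{L-1},w)$ of vectors in $H$ and bounded operators $M^\ell$ on $H$. Its norm is the sum of the vector and operator norms. Its *fields* and outputs are

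$$\begin{gathered}\phi^\ell_\mu=\phi(h^\ell_\mu),\qquad h^{\ell+1}_\mu=M^\ell\phi^\ell_\mu,\qquad f_\mu=\gamma_0^{-1}\langle w,\phi^L_\mu\rangle,\\ z^L_\mu=w,\qquad g^\ell_\mu=\dot\phi(h^\ell_\mu)z^\ell_\mu,\qquad z^\ell_\mu=M^{\ell*}g^{\ell+1}_\mu.\end{gathered}\tag{1}$$

Let $F(\theta)$ be the velocity

$$\dot h^1_\mu=\gamma_0\sum_\alpha\Delta_\alpha K^x_{\mu\alpha}g^1_\alpha,\qquad \dot M^\ell=\gamma_0\sum_\alpha\Delta_\alpha\, g^{\ell+1}_\alpha\otimes\phi^\ell_\alpha,\qquad \dot w=\gamma_0\sum_\alpha\Delta_\alpha\phi^L_\alpha.\tag{2}$$

Training with step $\eta\ge0$ means

$$\theta(t)=\theta(0)+\int_0^{[t]}F(\theta(s))\,ds.\tag{3}$$

Here $[t]=\eta\lfloor t/\eta\rfloor$ for gradient descent ($\eta>0$), and $[t]=t$ for gradient flow ($\eta=0$). The width-$N$ network is the case $H=\mathbb R^N$, $\langle a,b\rangle=a\cdot b/N$, $M^\ell=W^\ell/\sqrt N$. We mark its quantities with a superscript $N$.

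The kernels are

$$\Phi^\ell_{\mu\alpha}(t,s)=\langle\phi^\ell_\mu(t),\phi^\ell_\alpha(s)\rangle,\quad G^\ell_{\mu\alpha}(t,s)=\langle g^\ell_\mu(t),g^\ell_\alpha(s)\rangle,\quad K_{\mu\alpha}(t)=\sum_{\ell=0}^LG^{\ell+1}_{\mu\alpha}(t,t)\Phi^\ell_{\mu\alpha}(t,t),$$

with $\Phi^0=K^x$ and $G^{L+1}_{\mu\alpha}=1$. Thus $K$ is the neural tangent kernel.

Suppose (B) holds and $\theta$ moves with velocity (2), for any continuous function $\Delta(t)$. Then

$$\dot f=K\Delta,\qquad \|\dot\theta\|^2\le c\gamma_0^2\,\Delta^\top K\Delta.\tag{4}$$

The identity is the chain rule, valid in $H$ by dominated convergence. The inequality holds because the $\ell$-th term of $\gamma_0^2\Delta^\top K\Delta$ is the squared Hilbert–Schmidt norm of the velocity of the $\ell$-th weights. Along a gradient flow, $\int_0^t\Delta^\top K\Delta\le\mathcal L(f(0))$. So flows are bounded on bounded intervals, and the finite-width flow exists for all time.

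## 3 Self-Consistent DMFT

Collect the sample index into vectors in $\mathbb R^P$, and let kernels act by $(Cg)(t)=\int C(t,s)g(s)\,ds$. Take independent centered Gaussian processes $u^\ell$ and $r^\ell$, with covariances $\Phi^{\ell-1}$ and $G^{\ell+1}$. The *single-site process* of layer $\ell$ solves

$$h^\ell=u^\ell+C^\ell g^\ell,\qquad z^\ell=r^\ell+(\beta^\ell+D^\ell)\phi^\ell,\tag{5}$$

where $\phi^\ell=\phi(h^\ell)$, $g^\ell=\dot\phi(h^\ell)z^\ell$ and

$$\begin{aligned}C^\ell_{\mu\alpha}(t,s)&=\gamma_0\big[A^{\ell-1}_{\mu\alpha}(t,s)+\Delta_\alpha(s)\Phi^{\ell-1}_{\mu\alpha}(t,s)\big]\mathbf 1_{s<[t]},\\ D^\ell_{\mu\alpha}(t,s)&=\gamma_0\big[B^{\ell}_{\mu\alpha}(t,s)+\Delta_\alpha(s)G^{\ell+1}_{\mu\alpha}(t,s)\big]\mathbf 1_{s<[t]}.\end{aligned}$$

The self-consistency conditions are

$$\begin{gathered}\Phi^\ell(t,s)=\mathbb E\,\phi^\ell(t)\phi^\ell(s)^\top,\qquad G^\ell(t,s)=\mathbb E\,g^\ell(t)g^\ell(s)^\top,\\ \gamma_0A^\ell=\mathbb E\,\frac{\delta\phi^\ell}{\delta r^\ell},\qquad \beta^\ell+\gamma_0B^\ell=\mathbb E\,\frac{\delta g^{\ell+1}}{\delta u^{\ell+1}}\qquad(1\le\ell<L),\end{gathered}\tag{6}$$

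with $A^0=B^L=\beta^L=0$. The derivatives are those of the solution of (5) under bounded shifts of $r$ or $u$, with the kernels held fixed. The kernels $A,B$ vanish for $s\ge[t]$, and $\beta^\ell$ is multiplication by a matrix $\beta^\ell(t)$. In [1], this equal-time response is part of $B^\ell$, as a point mass at $s=t$.

For $\eta>0$, all functions and shifts are constant on the steps, and $f_\mu=\gamma_0^{-1}\mathbb E\,z^L_\mu\phi^L_\mu$. The equations are then an explicit recursion, so they have exactly one solution.

For $\eta=0$, the outputs obey $\dot f=K\Delta$ with $f(0)=0$. A *solution on $[0,T]$* has continuous $\Phi,G$ and bounded measurable $A,B,\beta$. We take measurable versions of $u$ and $r$.

**Theorem 1.** *Fix $T<\infty$.*

*(a) Let $\eta>0$ and assume (P). The network can be coupled with $N$ independent copies of the single-site processes as follows. For a field $v$ at a time $t\le T$, let $\bar v\in\mathbb R^N$ list its copies. For every $\epsilon>0$, all the errors*

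$$\|v^N-\bar v\|,\qquad|\Phi^N-\Phi|,\qquad|G^N-G|,\qquad|f^N-f|$$

*are at most $N^{-1/2+\epsilon}$, outside an event whose probability decays faster than every power of $N$.*

*(b) Let $\eta=0$, assume (B), and take any solution of the DMFT on $[0,T]$. Then $\Phi^N,G^N,K^N,f^N$ converge in probability to $\Phi,G,K,f$, uniformly in their time arguments.*

*In both cases, the fields of any fixed set of neurons, at finitely many times, converge in law to independent copies of the single-site processes of their layers.*

In particular, all solutions in (b) share the same $\Phi$, $G$ and $f$.

### 3.1 Operator Construction

We first record the basic properties of (5). The proof, in Appendix A, uses only Picard iteration and Gronwall's inequality. Layer indices are omitted.

**Lemma 1.** *Assume (B). On $[0,T]$, let $\beta$ and the covariances of $u,r$ be bounded by $m$. Let $|C|\le a$, $|D|\le b$ and $T(a+b)\le m$. Almost surely, (5) has a unique solution with integrable paths, and it is continuously differentiable under bounded shifts of $u,r$. With*

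$$p=\operatorname{diag}\dot\phi(h),\quad q=\operatorname{diag}(\ddot\phi(h)z)+p\beta p,\quad Q=q+pDp,\quad S=\sum_{j\ge0}(CQ)^jC,$$

*we have*

$$\frac{\delta\phi}{\delta r}=pSp,\qquad\frac{\delta g}{\delta u}=Q+QSQ.\tag{7}$$

*For all $n\ge1$, $\|h(t)\|_{L^n}+\|z(t)\|_{L^n}\le c\sqrt n$ and $\|S(t,s)\|_{L^n}\le c_na$. The constants depend only on $m,\phi,P$, and $c_n$ also on $n$.*

An *operator network* consists of a space $H=L^2(\Omega)$, a vector $\zeta_0=(h^1(0),w(0))\sim\mathcal N(0,K^x\oplus1)$, and linear isometries $U^\ell,V^\ell:H\to H$ for $1\le\ell<L$. Their ranges are spaces of centered Gaussian variables, and these ranges and $\zeta_0$ are mutually independent. The initial weights are

$$M^\ell(0)=J^\ell:=U^\ell+V^{\ell*}.$$

Such networks exist. Let $\Omega$ be generated by $\zeta_0$ and $2(L-1)$ infinite sequences of independent standard Gaussians, and map an orthonormal basis of $H$ to each sequence.

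**Lemma 2.** *(i) Under (P), the fields of an operator network trained with $\eta>0$ solve the DMFT.*

*(ii) Under (B), every solution with $\eta=0$ consists of the fields of a gradient flow of some operator network.*

*Proof.* Both parts rest on one computation. Suppose the fields of layer $\ell$ solve (5), driven by

$$u^1=h^1(0),\qquad u^{\ell+1}=U^\ell\phi^\ell,\qquad r^\ell=V^\ell g^{\ell+1},\qquad r^L_\mu=w(0).\tag{8}$$

Take a unit vector $y\in H$. Put $\zeta=V^\ell y$ and $\rho(s)=\langle g^{\ell+1}(s),y\rangle=\mathbb E[r^\ell(s)\zeta]$. The standard Gaussian $\zeta$ is independent of $(u^\ell,\,r^\ell-\zeta\rho)$. Integration by parts in $\zeta$ gives

$$\langle V^{\ell*}\phi^\ell(t),y\rangle=\mathbb E[\zeta\phi^\ell(t)]=\mathbb E\Big[\frac{\delta\phi^\ell}{\delta r^\ell}\rho\Big](t)=\langle\gamma_0(A^\ell g^{\ell+1})(t),y\rangle.$$

Integrability follows from polynomial growth if $\eta>0$, and from Lemma 1 if $\eta=0$. Hence $V^{\ell*}\phi^\ell=\gamma_0A^\ell g^{\ell+1}$. The same computation in layer $\ell+1$ gives $U^{\ell*}g^{\ell+1}=(\beta^\ell+\gamma_0B^\ell)\phi^\ell$. Adding the integral of (2) to $J^\ell$, we obtain

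$$M^\ell\phi^\ell=u^{\ell+1}+C^{\ell+1}g^{\ell+1},\qquad M^{\ell*}g^{\ell+1}=r^\ell+(\beta^\ell+D^\ell)\phi^\ell.\tag{9}$$

(i) Define $u,r$ by (8). They are independent Gaussian processes with the required covariances. The equations for $h^1$ and $z^L$ in (5) are part of (3). The others follow from (9) by induction along the forward and backward passes, since each use of (9) needs (5) only for fields computed earlier.

(ii) Let $\Omega$ be generated by the processes $u^\ell,r^\ell$ of the solution and $2(L-1)$ spare Gaussian sequences. The kernels $\Phi,G$ are continuous, so $H$ is separable and $\phi^\ell,g^\ell$ are continuous curves in $H$.

By (6), the maps $\phi^\ell_\mu(t)\mapsto u^{\ell+1}_\mu(t)$ and $g^{\ell+1}_\mu(t)\mapsto r^\ell_\mu(t)$ preserve inner products. Extend each to the closed span, and send an orthonormal basis of the complement into its own spare sequence. This defines an operator network satisfying (8).

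Define $\theta(t)$ by integrating (2) with the solution's $\Delta,\phi^\ell,g^\ell$. By (5) and (9), the solution's fields satisfy (1). By (4), the output of $\theta$ has derivative $K\Delta$. It vanishes at $t=0$, because $r^L$ is independent of $u^L$. It therefore equals $f$, and $\theta$ is a gradient flow. ∎

### 3.2 Building the Weights Around the Neurons

We now prove Theorem 1(a). Call a function *tame* if it is $C^1$ with polynomially bounded gradient. Compositions and products of tame functions are tame.

Write $M^\ell(t)$ as $J^\ell$ plus its rank-one updates. Gradient descent up to time $T$, including its kernels, then becomes a finite list of operations starting from $\zeta_0$. Each is of one of three kinds:

1. Apply $J^\ell$ or $J^{\ell*}$ to a vector.
2. Apply a tame function coordinatewise to vectors and scalars.
3. Take an inner product, or a locally Lipschitz function of scalars.

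**Step 1: orthogonalize at infinite width.** Run the list in an operator network. When $J^\ell$ is applied to $v$, subtract from $v$ its projection onto the earlier *forward queries* of layer $\ell$. If the remainder is nonzero, normalize it and call it the next query $e_j$, with *answer* $\zeta_j=U^\ell e_j$. If it is zero, record nothing. Treat $J^{\ell*}$ in the same way, with *backward queries* and answers $\zeta_j=V^\ell e_j$.

Number all queries $1,\dots,n$ in order of appearance. The answers are jointly Gaussian and orthonormal. So they are i.i.d. standard Gaussians, independent of $\zeta_0$.

By induction, every vector is a tame function of $\zeta_0$ and the answers recorded so far. Indeed, let $e_j$ be a forward query of layer $\ell$ that is a tame function of $\zeta_0,\dots,\zeta_{j-1}$. Let $I$ index the earlier backward queries of that layer. If $y\perp e_i$ for all $i\in I$, then $V^\ell y$ is independent of $\zeta_0,\dots,\zeta_{j-1}$, so $\langle V^{\ell*}e_j,y\rangle=0$. Therefore

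$$J^\ell e_j=\zeta_j+\sum_{i\in I}\langle\zeta_i,e_j\rangle e_i.\tag{10}$$

This formula and its mirror image for backward queries close the induction.

**Step 2: sample the neurons, then build the weights.** Draw $\omega_1,\dots,\omega_N$ independently from $\Omega$, and put $\bar v=(v(\omega_1),\dots,v(\omega_N))$. Each linear or coordinatewise relation in $H$ holds almost surely for these samples. Let $\hat e_k=\bar e_k/\|\bar e_k\|$, or a fixed unit vector if $\bar e_k=0$.

For each layer, take a fresh matrix $\hat J_{n+1}$ with i.i.d. $\mathcal N(0,1/N)$ entries. For $k=n,\dots,1$, alter only the matrix of the layer of query $k$:

$$\begin{aligned}\hat J_k&=\hat J_{k+1}+(\bar\zeta_k-\hat J_{k+1}\hat e_k)\otimes\hat e_k&&\text{if $e_k$ is forward},\\ \hat J_k^\top&=\hat J_{k+1}^\top+(\bar\zeta_k-\hat J_{k+1}^\top\hat e_k)\otimes\hat e_k&&\text{if $e_k$ is backward}.\end{aligned}\tag{11}$$

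*At stage $k$, the entries of all the matrices are i.i.d. $\mathcal N(0,1/N)$ and independent of $\bar\zeta_0,\dots,\bar\zeta_{k-1}$.*

To see this, assume it at stage $k+1$ and fix $\bar\zeta_0,\dots,\bar\zeta_{k-1}$. This fixes $\hat e_k$. In a Euclidean orthonormal basis starting with $\hat e_k/\sqrt N$, rule (11) overwrites the first column or row with the independent Gaussian vector $\bar\zeta_k/\sqrt N$. The law of the matrices is unchanged.

We may therefore initialize the width-$N$ network with $\bar\zeta_0$ and the matrices $\hat J_1$.

**Step 3: the weights give the right answers.** Write $a\approx b$ if, for every $\epsilon>0$, the probability that $\|a-b\|>N^{-1/2+\epsilon}$ decays faster than every power of $N$. We use two standard facts.

- An i.i.d. average of centered variables with all moments finite has $L^s$ norm $O(N^{-1/2})$ for each $s$. By Markov's inequality, $\langle\bar a,\bar b\rangle\approx\langle a,b\rangle$ for tame functions $a,b$ of the $\zeta$'s. In particular, $\hat e_k\approx\bar e_k$.
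- A matrix with i.i.d. $\mathcal N(0,1/N)$ entries has operator norm at most $3$ with probability at least $1-e^{-N/2}$ [19].

Fix a forward query $e_j$ of layer $\ell$, with $I$ as in (10). We claim that, for $k=j,\dots,1$,

$$\hat J_k\hat e_j\approx\bar v_k,\qquad\text{where}\quad v_k=\zeta_j+\sum_{i\in I,\ i\ge k}\langle\zeta_i,e_j\rangle e_i.$$

For $k=j$ this is an equality. For $k<j$, a query of another layer changes nothing. A forward query of the same layer changes the left side by

$$(\bar\zeta_k-\hat J_{k+1}\hat e_k)\langle\hat e_k,\hat e_j\rangle\approx0,$$

since $e_k\perp e_j$. A backward query changes it by

$$\big(\langle\bar\zeta_k,\hat e_j\rangle-\langle\hat e_k,\hat J_{k+1}\hat e_j\rangle\big)\hat e_k\approx\big(\langle\zeta_k,e_j\rangle-\langle e_k,v_{k+1}\rangle\big)\bar e_k.$$

Here $\langle e_k,v_{k+1}\rangle=0$, because $e_k$ is independent of $\zeta_j$ and orthogonal to the other backward queries of its layer. This proves the claim.

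By (10), $v_1=J^\ell e_j$. Every vector $v$ to which the list applies $J^\ell$ is a fixed linear combination of forward queries. Hence

$$\hat J_1\bar v\approx\overline{J^\ell v}.\tag{12}$$

Transposing gives the same statement for $J^{\ell*}$.

**Step 4: follow the list.** We show by induction that $v^N\approx\bar v$ for every vector, and that every finite-width scalar is $\approx$ its infinite-width value.

For an operation of the first kind, use (12) and $\|\hat J_1\|\le3$. For the third kind, use Cauchy–Schwarz and the first fact above.

For the second kind, fix $\epsilon>0$. Outside a negligible event, each vector argument satisfies

$$\max_i|\bar v_i|\le N^\epsilon,\qquad\max_i|v^N_i-\bar v_i|\le\sqrt N\,\|v^N-\bar v\|\le N^\epsilon.$$

On this range a tame function has Lipschitz constant $O(N^{c\epsilon})$. Since $\epsilon$ is arbitrary, the relation $\approx$ is preserved.

By Lemma 2(i), the sampled fields are independent copies of the single-site processes. This proves (a). ∎

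### 3.3 From Gradient Descent to Gradient Flow

Under (B), the only map in (1) that is not Lipschitz on balls of $H$ is the product $\dot\phi(h)z$. A tail bound on one of the two trajectories compensates for this. For trajectories on $[0,T]$, put

$$\tau_R(\theta)=\sup_t\sum_{\ell,\mu}\big\|(|z^\ell_\mu(t)|-R)_+\big\|.$$

Let $\operatorname{dist}(\theta,\theta')$ be the supremum over $t$ of the summed distances between their states, fields and outputs.

**Lemma 3.** *Assume (B). Let $\theta,\theta'$ solve (3) from the same state, with steps $\eta,\eta'\ge0$, and let $\|\theta'\|\le m$ on $[0,T]$. There is a constant $c$, independent of $H,\eta,\eta'$, such that for all $R\ge1$*

$$\operatorname{dist}(\theta,\theta')\le e^{cR}\big(\eta+\eta'+\tau_R(\theta')\big)$$

*whenever the right side is less than $1$.*

*Proof.* Put $E(t)=\|\theta(t)-\theta'(t)\|$. On the ball of radius $m+1$, all fields and $F$ are bounded, and $h^\ell,\phi^\ell,f,\Delta$ are Lipschitz in the state. Pointwise,

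$$|\dot\phi(h)z-\dot\phi(h')z'|\le c\big(|z-z'|+R|h-h'|+(|z'|-R)_+\big).\tag{13}$$

Apply this for $\ell=L,\dots,1$. The factor $R$ multiplies only forward errors, so it does not compound across layers. All field differences, and $\|F(\theta)-F(\theta')\|$, are thus at most $c(RE+\tau_R(\theta'))$.

If $E<1$ on $[0,t)$, it follows that

$$E(t)\le c(\eta+\eta')+c\int_0^t\big(RE(s)+\tau_R(\theta')\big)\,ds.$$

Gronwall's inequality gives the stated bound up to and including time $t$, after enlarging $c$. Since $E$ is right-continuous and the bound is below $1$, $E$ never reaches $1$. ∎

*Proof of Theorem 1(b).* By Lemma 2(ii), realize the solution as a flow $\theta$ of an operator network. Let $\theta_\eta$ be gradient descent in the same network, and $\theta^N_\eta$ gradient descent at width $N$. We compare along the chain

$$\theta^N\ \longleftrightarrow\ \theta^N_\eta\ \longleftrightarrow\ \theta_\eta\ \longleftrightarrow\ \theta.$$

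The moment bound in Lemma 1 gives $\tau_R(\theta)\le ce^{-R^2/c}$. Apply Lemma 3, letting $\eta\to0$ and then $R\to\infty$. This shows that $\epsilon_\eta:=\operatorname{dist}(\theta_\eta,\theta)\to0$.

For fixed small $\eta$, part (a) handles the middle link. It also gives $\|\theta^N_\eta\|\le m$ with probability tending to one, for some $m$ independent of $\eta$. This is because the velocity (2) is bounded in terms of $\Delta$ and the norms of the fields. Since $z\mapsto(|z|-R)_+$ is 1-Lipschitz, part (a) and the law of large numbers give

$$\tau_R(\theta^N_\eta)\le\tau_R(\theta)+\epsilon_\eta+o_{\mathbb P}(1).$$

Lemma 3 at width $N$ now yields

$$\operatorname{dist}(\theta^N,\theta^N_\eta)\le e^{cR}\big(\eta+ce^{-R^2/c}+\epsilon_\eta+o_{\mathbb P}(1)\big)$$

once the right side is below $1$. Choosing $R$, then $\eta$, then $N$ makes it arbitrarily small. The kernels and outputs therefore converge uniformly.

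It remains to prove the independence statement. Let $\psi$ be a bounded Lipschitz function of finitely many field values. Its average over the neuron index converges in probability to $\mathbb E\psi$, by the coupling in case (a) and by the chain in case (b). The indices are exchangeable. So $\mathbb E\prod_{i\le k}\psi_i(\text{fields at index }i)$ differs by $O(1/N)$ from the expected product of the averages, and it tends to $\prod_i\mathbb E\psi_i$. Different layers of (5) are independent because their driving processes are. ∎

## 4 Solving the Self-Consistent DMFT

Theorem 1(b) applies wherever the continuous-time equations have a solution. The next result, proved in Appendix B, constructs one as the limit of the discrete recursion.

**Theorem 2.** *Assume (B). The DMFT with $\eta=0$ has a solution on $[0,T]$ in each of the following cases.*

1. *The discrete response kernels $A_\eta,B_\eta$ stay bounded on $[0,T]$ as $\eta\to0$. This is automatic for $L=1$.*
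2. *The activation is $\phi(h)=h$.*
3. *$T\le T_0$ and $\gamma_0T\le\kappa$, where $T_0$ is arbitrary and $\kappa>0$ depends only on $T_0,L,\phi,\mathcal L$ and the inputs.*

The last case covers every $\gamma_0$ for a short time, and every time for small $\gamma_0$.

### 4.1 Deep Linear Networks

For $\phi(h)=h$ we have $p=I$ and $q=\beta=0$. Write $C=C^\ell$ and $D=D^\ell$. Then (5) gives $h^\ell=(I-CD)^{-1}(u^\ell+Cr^\ell)$, so

$$\Phi^\ell=(I-CD)^{-1}\big[\Phi^{\ell-1}+CG^{\ell+1}C^\top\big](I-CD)^{-\top},\qquad\gamma_0A^\ell=(I-CD)^{-1}C.$$

The formulas for $G^\ell$ and $B^{\ell-1}$ are symmetric. These are the algebraic equations of [1], with $\gamma_0$ absorbed into $C$ and $D$. By Theorems 1 and 2, they describe gradient flow at all times.

### 4.2 The Need for a Growth Condition

Twice differentiability, the only condition on $\phi$ stated in [1], does not suffice for gradient flow. Take $L=P=1$, $K^x=1$, $\phi(h)=h^2/2$ and $\Delta(0)>0$. In the time variable $\sigma=\gamma_0\int_0^t\Delta$, equation (5) reads $h'=zh$ and $z'=h^2/2$.

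The quantity $h^2/2-z^2$ is conserved. If it is nonnegative and $z(0)>0$, then $z'\ge z^2$, so $z$ blows up by $\sigma=1/z(0)$. With Gaussian initial data, blow-up has positive probability on every time interval. Thus no solution exists.

## 5 Discussion

The proof is short because orthogonalization happens once, in $H$, with deterministic coefficients. A linear dependence in $H$ is inherited exactly by the sample, so the rank of an empirical Gram matrix never matters. The Gaussian law in (11) does not require the sampled queries to be orthogonal. Their approximate orthogonality is a statement about i.i.d. averages.

| | Tensor Programs [2, 3] | Gaussian coupling [11] | This paper |
|---|---|---|---|
| Finite-width linear algebra | Gram pseudo-inverses | Gram–Schmidt | Rank-one replacement |
| Singular kernels | Rank stability argument | Excluded from the bounds | No extra step |
| Maps allowed | Coordinatewise, polynomial growth | Non-separable, Lipschitz | Coordinatewise, tame |
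| Time | Discrete | Discrete | Discrete and continuous |

One question remains open here. For a deep nonlinear flow with $\gamma_0T$ large, we have not shown that the response kernels stay bounded. Theorem 1(b) confirms the theory for as long as its equations have a solution, and says nothing beyond that time. We also do not treat the perturbative expansions of [1] or the other model variants in its appendices.

# Appendix

## A The Single-Site Process

We prove Lemma 1.

**Existence and uniqueness.** Almost surely, $u$ and $r$ are integrable on $[0,T]$. For an integrable solution, $y=h-u$ is bounded, and (5) is equivalent to

$$y=\mathcal T(y):=C\Big[\dot\phi(u+y)\big(r+(\beta+D)\phi(u+y)\big)\Big].$$

Write $|y|_s=\sup_{s'\le s}|y(s')|$. By (B),

$$|\mathcal T(y)|_t\le\int_0^t\lambda(s)(1+|y|_s)\,ds,\qquad|\mathcal T(y)-\mathcal T(y')|_t\le\int_0^t\lambda(s)|y-y'|_s\,ds.$$

In each bound, $\lambda$ is a path-dependent multiple of $1+|u|+|r|$. The second bound is for $y,y'$ in a fixed bounded set. So the Picard iterates stay bounded and converge to the unique fixed point.

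**Derivatives.** By dominated convergence, $\mathcal T$ is $C^1$ in $y$ and in bounded shifts of $u,r$, for the supremum norm. Its derivative in $y$ is $CQ$. Time ordering gives

$$|((CQ)^jC)(t,s)|\le\frac{a}{j!}\Big(a\int_0^t(|q|+cbT)\Big)^j.\tag{14}$$

Hence $I-CQ$ has inverse $I+SQ$, and the implicit function theorem applies. The linearized equations are $\delta h=\delta u+C\,\delta g$ and $\delta g=Q\,\delta h+p\,\delta r$. Solving them gives (7).

**Moments.** Put $Y=1+|h|+|z|$ and $Y_0=1+|u|+|r|$. From (5), $Y(t)\le cY_0(t)+c(a+b)\int_0^tY$. Gronwall's inequality and $T(a+b)\le m$ give

$$Y(t)\le cY_0(t)+\frac cT\int_0^TY_0.$$

By Minkowski's inequality, $\|Y(t)\|_{L^n}\le c\sqrt n$. So $|q(t)|\le cY(t)$ has all exponential moments, uniformly in $t$. Finally, (14) and Jensen's inequality give

$$\mathbb E|S(t,s)|^n\le(ca)^n\,\mathbb E\exp\Big(\frac{nm}T\int_0^T|q|\Big)\le(ca)^n\sup_t\mathbb E\,e^{nm|q(t)|}.\qquad∎$$

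## B Construction of the Continuous-Time Solution

We prove Theorem 2. Run all the descents $\theta_\eta$ in one operator network. By Lemma 2(i) and (7), their responses satisfy

$$\gamma_0A^\ell=\mathbb E[pSp],\qquad\beta^{\ell-1}=\mathbb E\,q,\qquad\gamma_0B^{\ell-1}=\mathbb E[pDp+QSQ],\tag{15}$$

with the right sides evaluated in layer $\ell$. A bound on $\|\theta_\eta\|+|f_\eta|$ bounds $\Phi,G$ and $\Delta$. It also bounds $\beta$, by downward induction in (15).

Call $T$ *regular* if $\theta_\eta,A_\eta,B_\eta$ are bounded on $[0,T]$, uniformly in small $\eta$.

### B.1 Passing to the Limit at a Regular Time

Let $T$ be regular. Lemma 1 gives $\tau_R(\theta_\eta)\le ce^{-R^2/c}$, uniformly in small $\eta$. By Lemma 3, the states and fields are uniformly Cauchy as $\eta\to0$. By (13), the fields and $F$ are continuous functions of the state. So the limit is a gradient flow with continuous fields, and $u,r,\Phi,G,\Delta$ converge uniformly.

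Next, $p(t)$ and $q(t)$ converge in every $L^n$, and $\beta(t)$ converges, all uniformly in $t$. This follows by downward induction on $\ell$, using the continuity of $\ddot\phi$ and the uniform moment bounds.

It remains to treat $A$ and $B$. Mark a second step size by primes, and put

$$X_\ell(t)=\int|C^\ell-C'^\ell|(t,s)\,ds,\qquad Y_\ell(t)=\int|D^\ell-D'^\ell|(t,s)\,ds.$$

Let $\mathcal E(t)$ denote any expression $o(1)+c\int_0^t\sum_\ell(X_\ell+Y_\ell)$, where $o(1)$ is uniform in $t$ as $\eta,\eta'\to0$. Since $S=(I+SQ)C=C(I+QS)$,

$$S-S'=(I+SQ)(C-C')(I+Q'S')+S(Q-Q')S'.$$

The kernels $S,S',SQ,Q'S'$ are causal, and all their moments are bounded uniformly in the time arguments. The differences $C-C'$ and $D-D'$ are deterministic. Hölder's inequality therefore gives, in layer $\ell$,

$$\int\|(S-S')(t,s)\|_{L^2}\,ds\le cX_\ell(t)+\mathcal E(t).\tag{16}$$

Inserting this into (15), we get

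$$X_1+Y_L=o(1),\qquad X_{\ell+1}\le cX_\ell+\mathcal E,\qquad Y_{\ell-1}\le c(X_\ell+Y_\ell)+\mathcal E.$$

Substituting upward for $X$ and then downward for $Y$ gives $\sum_\ell(X_\ell+Y_\ell)\le\mathcal E$. By Gronwall's inequality, this sum tends to zero uniformly.

Thus $C,D,A,B$ converge to bounded kernels in the norm $\sup_t\int|\cdot|\,ds$. Equation (5) passes to the limit in $L^2$ at each time. So the limit fields are a version of the solution in Lemma 1. Estimate (16), with the limit as the primed system, shows that (15) also passes to the limit. Together with (4), this is a solution on $[0,T]$.

### B.2 Continuation

Fix $T$. By (4), there is an $m$ such that every gradient flow of the operator network on an interval $[0,T_1]\subset[0,T]$ satisfies $\|\theta\|+|f|\le m-2$. It suffices to verify the following condition.

> **(R)** For each $T'\le T$: if $\|\theta_\eta\|+|f_\eta|\le m$ on $[0,T']$ for all small $\eta$, then $T'$ is regular.

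Indeed, $0$ is regular. If $T_1\le T$ is regular, then B.1 gives $\|\theta_\eta\|+|f_\eta|\le m-1$ on $[0,T_1]$ for small $\eta$. On balls, $F$ is bounded and $f$ is Lipschitz. So the bound $m$ holds for a further time $\sigma>0$ that does not depend on $T_1$. By (R), $\min(T,T_1+\sigma)$ is regular. Finitely many repetitions reach $T$.

In case 1 of Theorem 2, (R) holds by assumption.

### B.3 Linear Networks

Let $\phi(h)=h$. The fields and $F$ are now Lipschitz on balls. At a single step $s$, add a small constant $\epsilon>0$ to $z^\ell_\alpha$ during the backward pass. The next state changes by at most $c\eta\epsilon$. By the discrete Gronwall inequality, so does every later field up to time $T'$, with $c$ independent of $\eta$.

The proof of Lemma 2(i) shows that the perturbed fields solve (5), with $r^\ell_\alpha(s)$ shifted by $\epsilon$ and with perturbed kernels. These kernels come from a finite recursion and are continuous in $\epsilon$. Since (5) is linear and the unshifted noises are centered, at later steps $t$

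$$\mathbb E\,h^\ell_\mu(t)=\epsilon\eta\gamma_0\,A^\ell_{\mu\alpha}(t,s;\epsilon).$$

The unperturbed mean is zero, so the left side is at most $c\eta\epsilon$ in absolute value. Letting $\epsilon\to0$ gives $|A^\ell|\le c$. Perturbing $h^{\ell+1}_\alpha(s)$ and observing $\mathbb E\,g^{\ell+1}_\mu(t)$ gives $|B^\ell|\le c$ in the same way. This proves (R) in case 2.

### B.4 Short Times and Weak Feature Learning

In this section, constants do not depend on $\gamma_0$, $\eta$ or $T\le T_0$.

We first show that $m$ can be chosen in this way. As long as a flow satisfies $\|\theta-\theta(0)\|\le1$, we have $|K|\le c$, and so $|\dot f|^2\le c\,\Delta^\top K\Delta$. Hence $|f|\le c\sqrt{T_0\mathcal L(0)}$, then $|\Delta|\le c$, and finally $\|\theta-\theta(0)\|\le c\gamma_0T$. For small $\kappa$, the flow therefore never leaves this ball.

Now assume the hypothesis of (R). Then $|C^1|,|D^L|\le c\gamma_0$. If $|C^\ell|\le a$, $|D^\ell|\le b$ and $T(a+b)\le1$, then Lemma 1 and (15) give

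$$|C^{\ell+1}|\le c(\gamma_0+a),\qquad|D^{\ell-1}|\le c(\gamma_0+a+b),\tag{17}$$

with $c$ independent of $a$ and $b$. Using this $c$, define

$$a_1=b_L=c\gamma_0,\qquad a_{\ell+1}=c(\gamma_0+a_\ell),\qquad b_{\ell-1}=c(\gamma_0+a_\ell+b_\ell).$$

These numbers are fixed multiples of $\gamma_0$. So $T(a_\ell+b_\ell)\le1$ for every $\ell$ when $\kappa$ is small.

At each step $t$, the rows

$$C^1(t,\cdot),\ \dots,\ C^L(t,\cdot),\ D^L(t,\cdot),\ \dots,\ D^1(t,\cdot)$$

are computed in this order, each from rows computed earlier. Apply (17) to one row at a time, setting the rows not yet computed to zero. By induction, $|C^\ell|\le a_\ell$ and $|D^\ell|\le b_\ell$ throughout $[0,T']$. Hence $A_\eta$ and $B_\eta$ are bounded, which proves (R) in case 3. ∎
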